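\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1.1in]{geometry}
\usepackage{dsfont}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}

\begin{document}

\title{Exact confidence intervals for quantiles of heterogeneous data from a vanishing fraction of replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample quantiles of independent, heterogeneous observations can be much more precise than i.i.d.\ theory suggests. A recent confidence interval captures this gain asymptotically, provided every distribution is observed at least twice. We start from one observation on each of $n$ arbitrary continuous distributions, and assume that randomly selected units can be measured again, independently. We construct an explicit pivot that is exactly uniform. It gives a randomized confidence interval for a quantile of the average distribution whose coverage \emph{equals} the nominal level, for every $n$ and all distributions. On the probability scale, its expected length is within $O(1/n)$ of the normal-theory length based on the true reduced variance. If that variance is bounded away from zero, the interval uses only $O((n\log n)^{1/2})$ replicates, on average and with high probability. No valid method limited to $o(n^{1/2})$ replicates has equally accurate one-sided limits. The pivot extends to averages of bounded means and to regression quantiles in misspecified linear models.
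\end{abstract}

\section{Introduction}

The order-statistic interval for a quantile is one of the few nonparametric procedures with an exactly known coverage. For continuous i.i.d.\ data this coverage does not depend on the distribution \citep{T1936}, and randomization makes it equal to the nominal level \citep{ZZ2005}. We ask whether this property can be kept when each observation has its own distribution. Let
\[
X_i\sim F_i,\qquad 1\le i\le n,
\]
be independent, with continuous distribution functions that may depend on $n$ and are otherwise arbitrary. Let $\bar Q_n$ be the left-continuous inverse of $\bar F_n=n^{-1}\sum_iF_i$. The target is $q=\bar Q_n(\tau)$ for a given $\tau\in(0,1)$. The number of observations not exceeding $q$ has mean $n\tau$ and variance
\[
v=\sum_{i=1}^nF_i(q)\{1-F_i(q)\}\le n\tau(1-\tau).
\]
Heterogeneity therefore improves the sample quantile. But the reduced variance $v/n$ is unknown, and the count is no longer a pivot.

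\citet{EH2026} estimate $v$ when the data fall into groups of at least two identically distributed observations, and obtain an interval with asymptotically correct coverage. The finite-sample methods we know of are conservative. Those based on the comparison theorems of \citet{H1956}, such as \citet{MT2015}, retain the i.i.d.\ variance. The regions of \citet{Y2026} for replicated binary data use the reduced variance, but through Bernstein and Bennett bounds. For bounded variables, Gaffke's interval is valid and, under i.i.d.\ sampling, asymptotically efficient, but its guarantee concerns a common mean \citep{VT2026,M2026}.

We show that exact coverage and the full variance reduction can be had together, with $1+o(1)$ observations per distribution whenever $v\to\infty$. In place of groups we use the following assumption throughout.

\begin{assumption}\label{ass:rep}
Any unit $i$ can be measured again on request. Each such \emph{replicate} has distribution $F_i$ and is independent of all earlier measurements.
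\end{assumption}

\noindent
This is an assumption on the design. It suits repeatable experiments, stratified simulation and the evaluation of a random algorithm on fixed tasks. It does not cover a closed data set. The number of replicates we take is random, and the interval is randomized.

The construction draws on several known ideas. \citet{S1945} used a random sample size to remove a nuisance parameter. \citet{H2017} placed Bernoulli trials on a Poisson clock to obtain an exact pivot for one success probability. \citet{LB1963} used conditioning for inference on a sum of exponential rates. Our pivot has the form of the location integral of \citet{P1939}, and its proof uses a shift argument like that of \citet{DY2014}. The one-directional paths below were suggested by lifted Markov chains \citep{DHN2000}. The new step is to start each unit's clock at its original observation and to run it in both directions. The whole sample is then used efficiently, while most clocks never ring.

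Section~\ref{sec:main} presents the interval, its length and cost, and a lower bound on the cost. Section~\ref{sec:ext} treats means and regression quantiles. All proofs are in Section~\ref{sec:proofs}.

\section{Main Results}\label{sec:main}

Generate a Poisson process of rate $n$ on $(0,\infty)$, to serve as an artificial clock. At each of its points, choose a unit uniformly at random and take a replicate. The original observations have time $0$. For $s\ge0$ define
\begin{align*}
S(s,x)&=\#\{i:\text{ some measurement of unit $i$ up to time $s$ is at most $x$}\},\\
S(-s,x)&=\#\{i:\text{ all measurements of unit $i$ up to time $s$ are at most $x$}\}.
\end{align*}
Then $S$ is nondecreasing in both arguments, and $S(0,x)=n\widehat F(x)$, with $\widehat F$ the empirical distribution function of $X_1,\dots,X_n$. Let $k$ be the standard normal density or any probability density with bounded support. Draw $Z$ from $k$, independently of everything else, and put
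\begin{equation}\label{eq:pivot}
w(t,x)=k(Z+t)\exp\Bigl(-\int_0^t\{S(s,x)-n\tau\}\,ds\Bigr),\qquad
U(x)=\frac{\int_{-\infty}^0w(t,x)\,dt}{\int_{-\infty}^\infty w(t,x)\,dt}.
\end{equation}
For $u\in(0,1)$, our confidence limit is
\[
\widehat Q_u=\inf\{x:U(x)\ge u\}\in[-\infty,\infty].
\]

\begin{theorem}\label{thm:exact}
For all $n\ge1$, $\tau\in(0,1)$ and continuous $F_1,\dots,F_n$, the function $U$ is nondecreasing and $U(q)$ is uniformly distributed on $(0,1)$. In particular, $P(q<\widehat Q_u)=u$ and, for every $\alpha\in(0,1)$,
\[
P\bigl(\widehat Q_{\alpha/2}\le q<\widehat Q_{1-\alpha/2}\bigr)=1-\alpha .
\]
\end{theorem}

To see why the nuisance parameters $p_i=F_i(q)$ disappear, suppose they lie in $(0,1)$. Let $|\zeta_i|$ be the time at which unit $i$ first falls on the opposite side of $q$ from $X_i$, with $\zeta_i>0$ if and only if $X_i>q$. The density of $\zeta_i$ is
\[
p_i(1-p_i)\exp\{-p_i\zeta+\min(\zeta,0)\}.
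\]
The mean parameter $p_i$ has become the \emph{natural} parameter of an exponential family. Given the differences $\zeta_i-\zeta_j$, the law of $(\zeta_1,\dots,\zeta_n)$ depends only on $\sum_ip_i=n\tau$, which is known. Moreover, only the few $\zeta_i$ near zero have an appreciable effect on the conditional test.

When $k$ is normal, \eqref{eq:pivot} involves infinitely many replicates, but finitely many determine $\widehat Q_u$. Let $w_t$ be the weight computed from the replicates before time $t$, as if no others followed. Then $w=w_t$ on $[-t,t]$ and $w\le w_t$ elsewhere. Write $B_-,A_-,A_+,B_+$ for the integrals of $w_t(\cdot,x)$ over $(-\infty,-t)$, $(-t,0)$, $(0,t)$, $(t,\infty)$. Then
\[
\underline U_t(x):=\frac{A_-}{A_-+A_++B_+}\le U(x)\le\frac{A_-+B_-}{A_-+B_-+A_+}=:\overline U_t(x).
\]
Both bounds are nondecreasing step functions of $x$, and they tighten as $t$ grows. Before taking the replicate due at time $t$, check whether $u\notin[\underline U_t(x),\overline U_t(x)]$ for all $x$. If so, $\widehat Q_u$ is known and sampling stops. Let $N_u$ be the number of replicates taken. The two-sided interval needs $\max(N_{\alpha/2},N_{1-\alpha/2})$ of them.

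As no densities are assumed, we measure distances on the probability scale. Write
\[
\delta(x)=n\{\bar F_n(x)-\tau\},\qquad \sigma=(1+v)^{1/2},\qquad z_u=\Phi^{-1}(u),
\]
where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:length}
Let $k$ be the standard normal density. There is a constant $C$, depending only on $u$, such that the following hold for all $n$, $\tau$ and continuous $F_1,\dots,F_n$.
\begin{enumerate}
\item[(i)] $\displaystyle\sup_x\bigl|P(\widehat Q_u\le x)-\Phi(\delta(x)/\sigma-z_u)\bigr|\le C/\sigma$ \ and \ $\bigl|E\delta(\widehat Q_u)-z_u\sigma\bigr|\le C$.
\item[(ii)] With $N^*=Cn\{\log(1+\sigma)\}^{1/2}/\sigma$, we have $EN_u\le N^*$ and $P(N_u>N^*)\le C/\sigma^2$.
\end{enumerate}
\end{theorem}

By (i), the exact interval has expected length
\[
E\bigl\{\bar F_n(\widehat Q_{1-\alpha/2})-\bar F_n(\widehat Q_{\alpha/2})\bigr\}=\frac{2z_{1-\alpha/2}\,v^{1/2}+O(1)}{n},
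\]
uniformly over all distributions and all $\tau$. The leading term is the length that the normal approximation would give if $v$ were known. By (ii), $EN_u=o(n)$ as soon as $v\to\infty$, which is Assumption~2 of \citet{EH2026}. If $v/n$ is bounded away from zero, then $EN_u=O((n\log n)^{1/2})$. The procedure needs no prior information on $v$.

For the accuracy in (i), this number of replicates is optimal up to the logarithm, even among methods that are allowed to be conservative.

\begin{theorem}\label{thm:lower}
Fix $\tau\in(0,1)$ and $u\in(1/2,1)$. There are $c,C>0$ with the following property. Let $0\le m\le n^{1/2}$ be an integer, and let $\widetilde Q$ be any limit, possibly randomized, computed from the sample and adaptively chosen replicates. Suppose that, whenever $v\ge cn$, we have $P(q\le\widetilde Q)\ge u$, and more than $m$ replicates are taken with probability at most $n^{-1/2}$. Then there are continuous $F_1,\dots,F_n$ with $v\ge cn$, and an $x>q$, such that
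\[
P(\widetilde Q\le x)\le\Phi(\delta(x)/\sigma-z_u)-\frac{c}{m+1}+Cn^{-1/2}.
\]
\end{theorem}

Thus the first bound in Theorem~\ref{thm:length}(i) forces $m$ to be at least of order $n^{1/2}$. With no replicates, or boundedly many, there is a loss already at first order.

Sequential sampling can be avoided if one has a rough lower bound on $v$. Take $k$ uniform on $[0,h]$. Then only replicates up to time $h$ enter \eqref{eq:pivot}. Their number is Poisson with mean $nh$, and they can be scheduled before any data are seen. The coverage is exact for every $h$ by Theorem~\ref{thm:exact}.

\begin{proposition}\label{prop:fixed}
Let $k$ be uniform on $[0,h]$, with $h=h_n$. If $v\to\infty$ and $h^2v\to\infty$, then
\[
\delta(\widehat Q_u)=z_uv^{1/2}-n\{\widehat F(q)-\tau\}+o_P(v^{1/2}).
\]
\end{proposition}

\section{Extensions}\label{sec:ext}

Let $Y_1,\dots,Y_n$ be independent, each with values in an interval of length one, and let replicates arrive on the same clock. Attach to each replicate an independent mark $W$, uniform on $(0,1)$. Define a nondecreasing path $Y_i(s)$, $s\in\R$, with $Y_i(0)=Y_i$, as follows. Suppose a replicate of unit $i$ with value $y$ arrives at time $s>0$. Then $Y_i(s)$ jumps to $y$ if $y$ exceeds its current value by more than $W$. Likewise $Y_i(-s)$ jumps to $y$ if $y$ is below its current value by more than $W$. There are no other jumps. For $Y_i=\ind\{X_i\le x\}$ we recover $\sum_iY_i(s)=S(s,x)$.

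\emph{Means.} For a candidate value $\mu$ of $\sum_iEY_i$, let $U^{\rm mean}(\mu)$ be given by \eqref{eq:pivot} with $\sum_iY_i(s)-\mu$ in place of $S(s,x)-n\tau$, and with $k$ uniform on $[0,h]$. After rescaling, this covers weighted averages and differences of bounded means.

\emph{Regression quantiles.} Let $g_1,\dots,g_n\in\R^d$ be fixed covariates with $|g_i|\le1$, where $d$ is fixed. Let $\beta$ solve
\[
\sum_ig_i\{F_i(g_i^\top\beta)-\tau\}=0 .
\]
No linear model is assumed. Exact inference under a correct model is due to \citet{CHJ2009}; for asymptotic inference on such fixed-design targets under smoothness conditions, see \citet{AIZ2014}. For a candidate $b$, take $Y_i=\ind\{X_i\le g_i^\top b\}$. Draw $Z$ from $k(t)\propto(1-|t|^2/h^2)_+$ on $\R^d$, and let $\pi$ be the probability density proportional to
\[
k(Z+t)\exp\Bigl(-\sum_i\int_0^{g_i^\top t}\{Y_i(s)-\tau\}\,ds\Bigr).
\]
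Put $U^{\rm reg}(b)=\int\ind\{\pi(t)>\pi(0)\}\pi(t)\,dt$. Only replicates up to time $2h$ are used.

\begin{theorem}\label{thm:ext}
\begin{enumerate}
\item[(i)] For all $n$ and $h$, the set $\{\mu:\alpha/2\le U^{\rm mean}(\mu)\le1-\alpha/2\}$ is an interval that covers $\sum_iEY_i$ with probability exactly $1-\alpha$. If $v_Y=\sum_i\var Y_i\to\infty$ and $h^2v_Y\to\infty$, its endpoints are $\sum_iY_i\pm\{z_{1-\alpha/2}+o_P(1)\}v_Y^{1/2}$.
\item[(ii)] For all $n$ and $h$, the region $\{b:U^{\rm reg}(b)\le1-\alpha\}$ covers $\beta$ with probability exactly $1-\alpha$. For candidates $b=b_n$, let $T=\sum_ig_i(Y_i-\tau)$ have covariance matrix $\Sigma$ with least eigenvalue $\lambda_n$. If $\lambda_n\to\infty$, $h^2\lambda_n\to\infty$ and $\Sigma^{-1/2}ET=O(1)$, then $U^{\rm reg}(b)=G_d(T^\top\Sigma^{-1}T)+o_P(1)$, where $G_d$ is the $\chi^2_d$ distribution function.
\end{enumerate}
\end{theorem}

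\section{Proofs}\label{sec:proofs}

The first two lemmas concern the paths of Section~\ref{sec:ext}. Given $g_1,\dots,g_n\in\R^d$ and a density $k$ on $\R^d$ that is normal or has bounded support, put
\[
\Lambda(t)=\sum_i\int_0^{g_i^\top t}\{Y_i(s)-EY_i\}\,ds,\qquad \pi(t)=\frac{k(Z+t)e^{-\Lambda(t)}}{M},
\]
where $M\in(0,\infty)$ makes $\pi$ a probability density. The unknown means enter $\pi$ only through $\sum_ig_iEY_i$. Let $\vartheta_t$ be the map that replaces $Z$ by $Z+t$ and each path $Y_i(\cdot)$ by $Y_i(\cdot+g_i^\top t)$.

\begin{lemma}\label{lem:shift}
For every nonnegative measurable function $G$ of $Z$ and the paths,
\[
EG=E\int(G\circ\vartheta_t)\,\pi(t)\,dt .
\]
\end{lemma}

\begin{proof}
Consider one unit, with law $H$, and drop its index. Given $Y(0)=y$, the forward path uses only replicates above $y$ and the backward path only replicates below $y$. The two are therefore independent Markov jump processes. Their jump kernels are $(y'-y)_+H(dy')$ and $(y-y')_+H(dy')$, and their total rates satisfy
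\[
\lambda_-(y)-\lambda_+(y)=E(y-Y)_+-E(Y-y)_+=y-EY .
\]
On an interval $[a,b]$ containing $0$ and $t$, describe a path by its values $y_0<\dots<y_l$ and its jump times. With respect to $H^{\otimes(l+1)}$ times Lebesgue measure, its density is
\[
\prod_{j=1}^l(y_j-y_{j-1})\,\exp\Bigl(-\int_a^0\lambda_-(Y(s))\,ds-\int_0^b\lambda_+(Y(s))\,ds\Bigr).
\]
The path $Y(\cdot-t)$ has the same density with $t$ in place of $0$. Since $[a,b]$ is arbitrary, the law of $Y(\cdot-t)$ has density $\exp(-\int_0^t\{Y(s)-EY\}\,ds)$ with respect to the law of $Y(\cdot)$.

Let $\nu$ be the product of Lebesgue measure for $Z$ and the laws of the $n$ independent paths. We have shown that $\int(G\circ\vartheta_t)e^{-\Lambda(t)}\,d\nu=\int G\,d\nu$ for all $G\ge0$. Also $\Lambda(s)\circ\vartheta_t=\Lambda(s+t)-\Lambda(t)$, so that $\pi(s)\circ\vartheta_t=\pi(s+t)$. In particular, $\pi(-t)\circ\vartheta_t=k(Z)/M$. Hence
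\begin{align*}
E\{(G\circ\vartheta_t)\pi(t)\}&=\int(G\circ\vartheta_t)\frac{k(Z)k(Z+t)}{M}e^{-\Lambda(t)}\,d\nu\\
&=\int\bigl(\{Gk(Z)\pi(-t)\}\circ\vartheta_t\bigr)e^{-\Lambda(t)}\,d\nu=E\{G\pi(-t)\}.
\end{align*}
Now integrate over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
As $x$ increases, $w(t,x)$ is nondecreasing for $t<0$ and nonincreasing for $t>0$. So $U$ is nondecreasing. It is right-continuous by dominated convergence, since $w\le k(Z+t)e^{n|t|}$. Thus $\widehat Q_u\le x$ if and only if $U(x)\ge u$.

Apply Lemma~\ref{lem:shift} with $d=1$, $g_i=1$ and $Y_i=\ind\{X_i\le q\}$. Since $\sum_iEY_i=n\tau$, the density $\pi$ is proportional to $w(\cdot,q)$. If $\Pi$ is its distribution function, then $U(q)\circ\vartheta_t=\Pi(t)$. Therefore
\[
P(U(q)<u)=E\int\ind\{\Pi(t)<u\}\pi(t)\,dt=u.\qedhere
\]
\end{proof}

The next lemma shows that the paths move at a speed equal to the variance. Write $\Delta_i(s)=|Y_i(s)-Y_i|\in[0,1]$ and $\Delta(s)=\sum_i\Delta_i(s)$.

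\begin{lemma}\label{lem:incr}
For all $s$, we have $|s|e^{-|s|}\var Y_i\le E\Delta_i(s)\le|s|\var Y_i$ and $E\{\Delta_i(s)\mid Y_i\}\le|s|$.
\end{lemma}

\begin{proof}
By symmetry let $s>0$, and let $Y_i'$ be a replicate. The increment $\Delta_i(s)$ is at most the sum of $(y-Y_i)\ind\{y-Y_i>W\}$ over the replicates of unit $i$ up to time $s$. Equality holds if there is exactly one, which has probability $se^{-s}$. Each term is at most one and has mean $E(Y_i'-Y_i)_+^2=\var Y_i$. The expected number of terms is $s$.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:length}, $k=\varphi$ is the standard normal density, $Y_i=\ind\{X_i\le x\}$, and $c,C$ are positive constants that depend only on $u$. Let $v_x=\sum_i\var Y_i$. The differences $F_i(x)-F_i(q)$ all have the same sign, so
\begin{equation}\label{eq:vx}
|v_x-v|\le|\delta(x)| .
\end{equation}

\begin{lemma}\label{lem:tail}
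There is a $K=K(u)\ge1$ such that, if $\delta=\delta(x)\ge C\sigma$,
\[
P\bigl(\underline U_{K/\delta}(x)\le u\bigr)\le C\exp\{-c\delta^2/(\sigma^2+|\delta|)\}.
\]
If $\delta\le-C\sigma$, the same bound holds for $P(\overline U_{K/|\delta|}(x)\ge u)$.
\end{lemma}

\begin{proof}
We treat $\delta>0$; the other case is symmetric. Put $t=K/\delta$ and $T=S(0,x)-n\tau+Z$. For $C$ large in terms of $K$, \eqref{eq:vx} gives $t\le1$ and $E\Delta(-t)\le v_xt\le1/(2t)$. By Bernstein's inequality, $T\ge\delta/2$ and $\Delta(-t)\le1/t$ outside an event with the stated probability. Normalize the weight to be one at zero. Then $w_t(s,x)\le e^{-Ts}$ for $s>0$, and $w_t(s,x)\ge e^{-Ts-3/2}$ for $-t\le s\le0$. Hence
\[
A_-/(A_++B_+)\ge e^{-3/2}(e^{K/2}-1),
\]
which exceeds $u/(1-u)$ for large $K$.
\end{proof}

The random error in $U(x)$ due to the replicates is of order $\sigma^{-1/2}$. The next lemma shows that its effect on the distribution of $U(x)$ is only of order $\sigma^{-1}$.

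\begin{lemma}\label{lem:power}
For all $x$, with $\theta=\delta(x)/\sigma$,
\[
\bigl|P(U(x)<u)-\Phi(z_u-\theta)\bigr|\le C\sigma^{-1}(1+|\theta|)^{-2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail}, the left side is at most $Ce^{-c|\theta|}$. We may therefore assume that $\sigma$ is large and $|\theta|\le\sigma^{1/10}/2$. By \eqref{eq:vx}, $(1+v_x)^{1/2}=\sigma\{1+O(|\theta|/\sigma)\}$. Replacing $v$ by $v_x$ thus changes $\Phi(z_u-\theta)$ by at most $C\sigma^{-1}e^{-\theta^2/5}$. We make this replacement and drop the subscript. Then $|\theta|\le\ell:=\sigma^{1/10}$.

\emph{An exact formula.} Let $\pi$ be as in Lemma~\ref{lem:shift}, with $g_i=1$. The normalized weight in \eqref{eq:pivot} is $\tilde\pi(t)\propto\pi(t)e^{-\delta(x)t}$. Denote the distribution functions by $\Pi$ and $\widetilde\Pi$. Since $U(x)\circ\vartheta_t=\widetilde\Pi(t)$, Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:power}
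P(U(x)<u)=E\,\Pi\bigl(\widetilde\Pi^{-1}(u)\bigr).
\end{equation}
Put $a=\{S(0,x)-ES(0,x)+Z\}/\sigma$ and
\[
\eta(r)=\int_0^{r/\sigma}\{S(s,x)-S(0,x)-vs\}\,ds .
\]
The change of variable $\rho=\sigma t+a$ does not affect \eqref{eq:power}. It turns $\pi$ and $\tilde\pi$ into the log-concave densities proportional to $\varphi(\rho)e^{-\eta(\rho-a)}$ and $\varphi(\rho+\theta)e^{-\eta(\rho-a)}$.

\emph{The size of $\eta$.} By Lemma~\ref{lem:incr}, $\bigl|E\Delta(s)-v|s|\bigr|\le vs^2$. For $j\ge2$, Rosenthal's inequality gives $\|\Delta(s)-E\Delta(s)\|_j\le C_j\{1+(v|s|)^{1/2}\}$ and $\|a\|_j\le C_j$. Hence $\|\eta'(r)\|_j\le C_j\sigma^{-1/2}(1+|r|)^2$. With
\[
\Xi=(1+|a|)^4\int|\eta'(r)|(1+|r|)^{-4}\,dr,
\]
we obtain
\begin{equation}\label{eq:Xi}
|\eta(\rho-a)|\le\Xi(1+|\rho|)^4,\qquad\|\Xi\|_j\le C_j\sigma^{-1/2}.
\end{equation}
The conditional mean $\bar\eta=E(\eta\mid Y_1,\dots,Y_n,Z)$ is smaller. By Lemma~\ref{lem:incr}, the conditional mean of $\Delta(s)$ has variance at most $vs^2$, so $\|\bar\eta'(r)\|_2\le(|r|+r^2)/\sigma$. Since $a$ is a function of the conditioning variables, the argument for \eqref{eq:Xi} gives
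\begin{equation}\label{eq:mean}
|E\eta(\rho-a)|=|E\bar\eta(\rho-a)|\le C\sigma^{-1}(1+|\rho|)^4 .
\end{equation}

Let $\xi(\rho)=\eta(\rho-a)\ind\{|\rho|\le3\ell\}$ and $\mathcal G=\{\Xi(1+3\ell)^4\le1\}$. By \eqref{eq:Xi} with $j=40$, $P(\mathcal G^c)\le C\sigma^{-4}$. On $\mathcal G$ we have $|\xi|\le1$, and by log-concavity both densities have mass $O(e^{-\ell})$ outside $[-3\ell,3\ell]$. They are bounded above, and $\tilde\pi$ is bounded below near its $u$-quantile. So on $\mathcal G$, replacing $\eta(\cdot-a)$ by $\xi$ changes $\Pi(\widetilde\Pi^{-1}(u))$ by $O(e^{-\ell})$.

\emph{Expansion.} For $0\le\epsilon\le1$, now let $\pi\propto\varphi e^{-\epsilon\xi}$ and $\tilde\pi\propto\varphi(\cdot+\theta)e^{-\epsilon\xi}$. Put $y=\widetilde\Pi^{-1}(u)$, $f(\epsilon)=\Pi(y)$ and $R=\pi(y)/\tilde\pi(y)$. Then $f(0)=\Phi(z_u-\theta)$. With dots for derivatives in $\epsilon$, we have $\dot y=-\dot{\widetilde\Pi}(y)/\tilde\pi(y)$ and
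\begin{align*}
f'&=\dot\Pi(y)-R\,\dot{\widetilde\Pi}(y),\\
f''&=\ddot\Pi(y)+\dot\pi(y)\dot y-R\Bigl\{\ddot{\widetilde\Pi}(y)+\dot{\tilde\pi}(y)\dot y+\Bigl(\theta\dot y+\int\xi(\pi-\tilde\pi)\Bigr)\dot{\widetilde\Pi}(y)\Bigr\}.
\end{align*}
On $\mathcal G$, both densities are within a factor $e^2$ of their values at $\epsilon=0$. Hence $|y+\theta|\le C$, $\tilde\pi(y)\ge c$ and $R\le Ce^{-\theta^2/4}$. For $j=1,2$, the $j$th derivative of either density at $\rho$ is bounded in absolute value by that density times $C\Xi^j(1+|\theta|+|\rho|)^{4j}$. Since $\dot\pi$ and $\ddot\pi$ integrate to zero, $\dot\Pi(y)$ and $\ddot\Pi(y)$ can be computed on the side of $y$ away from the origin. Thus every term carries a factor $e^{-\theta^2/4}$, and
\[
|f''|\le C\Xi^2e^{-\theta^2/5}\quad\text{on }\mathcal G .
\]
Moreover $f'(0)=\int\xi\kappa$, where, with $y_0=z_u-\theta$,
\[
\kappa(\rho)=\frac{\varphi(y_0)}{\varphi(z_u)}\bigl(\ind\{\rho\le y_0\}-u\bigr)\varphi(\rho+\theta)-\bigl(\ind\{\rho\le y_0\}-\Phi(y_0)\bigr)\varphi(\rho).
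\]
This function is nonrandom, and $\int|\kappa(\rho)|(1+|\rho|)^4\,d\rho\le Ce^{-\theta^2/5}$. By \eqref{eq:mean}, $|Ef'(0)|\le C\sigma^{-1}e^{-\theta^2/5}$. By \eqref{eq:Xi} and the Cauchy--Schwarz inequality, $E|f'(0)|\ind_{\mathcal G^c}\le C\sigma^{-2}$. Taylor's formula now shows that \eqref{eq:power} differs from $f(0)$ by at most $C\sigma^{-1}e^{-\theta^2/5}+C\sigma^{-2}$. This suffices, because $|\theta|\le\sigma^{1/10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
(i) The first bound follows from Lemma~\ref{lem:power}. Put $x_y=\bar Q_n(\tau+y/n)$, so that $\delta(x_y)=y$. Then
\[
E\delta(\widehat Q_u)=\int_{-n\tau}^{n(1-\tau)}\bigl\{P(U(x_y)<u)-\ind\{y<0\}\bigr\}\,dy .
\]
By Lemma~\ref{lem:power}, replacing the probability by $\Phi(z_u-y/\sigma)$ changes this by $O(1)$. The range contains $[-v,v]$, so extending it to $\R$ also costs $O(1)$. The resulting integral is $z_u\sigma$.

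(ii) Let $\mathcal U_t$ be the event that $u\in[\underline U_t(x),\overline U_t(x)]$ for some $x$. These events decrease in $t$ and involve only replicates before time $t$. Therefore $EN_u=n\int_0^\infty P(\mathcal U_t)\,dt$.

Fix $t\ge C_0/\sigma$, and put $s=\min(t,1)/2$ and $D=(vs+t)/10$. Then $D$ is of exact order $\sigma^2t$ for $t\le1$, and of exact order $\sigma^2+t$ for $t>1$. By choosing $C_0$ large, we make $D/\sigma$ large enough for Lemma~\ref{lem:tail} and ensure $Ds\ge K$. Let $x_\pm=x_{\pm D}$, read as $\pm\infty$ if $\tau\pm D/n\notin(0,1)$. Consider the conditions
\begin{enumerate}
\item[(a)] $\overline U_t(x_-)<u<\underline U_t(x_+)$, omitting an inequality if its point is infinite;
\item[(b)] $|S(r,x)-ES(r,x)|\le D$ for $r=\pm s$ and $x=x_\pm$;
\item[(c)] $|Z|\le D$.
\end{enumerate}
The variables in (b) are sums of independent indicators. Their variances are at most $C(v+D)$, by Lemma~\ref{lem:incr} and \eqref{eq:vx}. Lemma~\ref{lem:tail} and Bernstein's inequality show that (a)--(c) hold except with probability $C\exp\{-cD^2/(\sigma^2+D)\}$.

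Under (a), only $x\in[x_-,x_+]$ can cause $\mathcal U_t$. By Lemma~\ref{lem:incr} and \eqref{eq:vx}, $ES(s,x_-)-n\tau\ge vs/2-2D$. So under (b) and (c), for all such $x$ and all $r\ge t/2$,
\[
-\partial_r\log w_t(r,x)\ge(t+vs)/2-4D=D .
\]
The symmetric bound holds for $r\le-t/2$. Hence $B_\pm\le e^{-Dt/2}(A_\pm+B_\pm)$, and $\mathcal U_t$ implies that, for some $x\in[x_-,x_+]$,
\begin{equation}\label{eq:near}
\Bigl|\log\frac{A_-}{A_+}-\log\frac u{1-u}\Bigr|\le2e^{-Dt/2}.
\end{equation}

Conditions (b) and (c) also give $|\partial_r\log w_t(r,x)|\le CD$ for $|r|\le s$, where $s\ge1/D$. The derivative of $\log(A_-/A_+)$ with respect to $Z$ is the sum of the means of $|r|$ under the normalized weights on $(-t,0)$ and on $(0,t)$. It is therefore at least $c/D$ for $|Z|\le D$. Condition on everything except $Z$, and suppose that (b) holds. For each $x$, the probability of (c) and \eqref{eq:near} is then at most $CDe^{-Dt/2}$. The weight changes with $x$ only at measured values, and the expected number of these in $[x_-,x_+]$ is at most $2D(1+t)$. Altogether,
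\[
P(\mathcal U_t)\le Ce^{-cD^2/(\sigma^2+D)}+CD^2(1+t)e^{-Dt/2}\le
\begin{cases}C\sigma^4e^{-c\sigma^2t^2},&t\le1,\\ Ce^{-c(\sigma^2+t)},&t>1.\end{cases}
\]
For $t^*=C_1\{\log(1+\sigma)\}^{1/2}/\sigma$ with $C_1$ large, this gives
\[
P(\mathcal U_{t^*})+\int_{t^*}^\infty P(\mathcal U_t)\,dt\le C\sigma^{-2}.
\]
The bound on $EN_u$ follows. Outside $\mathcal U_{t^*}$, $N_u$ is at most a Poisson variable with mean $nt^*\ge c\sigma$. That variable exceeds $2nt^*$ with probability at most $e^{-c\sigma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants now depend on $\tau$ and $u$. We may assume that $n$ is large and $m\ge1$. Write $z=z_u>0$ and $\tau_0=\min(\tau,1-\tau)$.

\emph{The distributions.} Let $F_i=p_i\operatorname{Unif}(-1,0)+(1-p_i)\operatorname{Unif}(0,1)$. For integers $j\in[n\tau_0/4,n\tau_0/2]$ and $y$, assign at random $p_i=1/2$ to $2j$ units, called active, $p_i=1$ to $\lceil n\tau\rceil-1-j+y$ units, and $p_i=0$ to the rest. Put $s_j=(j/2)^{1/2}$. Let $P_j$ be the resulting law for $y=0$, and $P_j'$ the law for $y=\lceil s_j\rceil$. By \eqref{eq:vx}, $v=s_j^2+O(n^{1/2})\ge cn$ in both cases. Under $P_j$ we have $q>0$. Under $P_j'$ we have $q<0$ and $\delta(0)/\sigma=1+O(n^{-1/2})$. The test $\phi=\ind\{\widetilde Q\le0\}$ thus satisfies $P_j\phi\le1-u$. Since $P_j'$ is an average over assignments, it suffices to find a $j$ with
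\begin{equation}\label{eq:goal}
P_j'\phi\le\Phi(1-z)-c/m+Cn^{-1/2}.
\end{equation}

\emph{Reduction.} Stop the procedure after $m$ replicates, which changes probabilities by at most $n^{-1/2}$. Reveal whether each replicated unit is active. Let $S=\#\{i:X_i\le0\}$, a shifted $\operatorname{Bin}(2j,1/2)$ variable. Without knowing $(j,y)$, one can simulate the procedure from $S$ and two sequences of $m$ activity labels. These are drawn without replacement from the units below and above zero.

Except with exponentially small probability, $|S-n\tau|\le n\tau_0/8$, and we restrict attention to this event. The two fractions of active units are
\[
\frac{j+S-n\tau-y+O(1)}{S}\quad\text{and}\quad\frac{j-S+n\tau+y+O(1)}{n-S},
\]
which are bounded away from $0$ and $1$. For a two-colour urn of size $n'$, $m$ draws with and without replacement differ by at most $4m/n'$ in total variation \citep[Theorem~4]{DF1980}. At a cost $O(n^{-1/2})$ we may thus draw with replacement.

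The likelihood ratio of $P_j'$ to $P_j$ is then $L_j(S)R$, where $R$ comes from the labels. Given $S$, the variable $R$ is a product of $2m$ independent factors with mean one, each equal to $1+O(n^{-1/2})$. As $m\le n^{1/2}$, the partial products form a martingale with increments $O(n^{-1/2})$. So the conditional $L^4$ norm of $R-1$ is at most $\epsilon=C(m/n)^{1/2}$. The binomial ratio $L_j$ is increasing. By Stirling's formula, uniformly for $S-n\tau=O(n^{1/2})$,
\[
\log L_j(S)=(S-n\tau)/s_j-1/2+O(n^{-1/2}).
\]

\emph{Loss of power.} Let $\lambda=e^{z-1/2}$ and $\phi_j=\ind\{L_j>\lambda\}$. This test rejects when $S>n\tau+zs_j+O(1)$. By the Berry--Esseen theorem, $P_j\phi_j=1-u+O(n^{-1/2})$ and $P_j'\phi_j=\Phi(1-z)+O(n^{-1/2})$. Let $e_j$ be the conditional mean of $|\phi-\phi_j|$ given $S$ under $P_j$. By H\"older's inequality,
\[
P_j\{(\phi-\phi_j)(L_jR-\lambda)\}\le P_j\bigl\{\epsilon L_je_j^{3/4}-e_j|L_j-\lambda|\bigr\}.
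\]
Maximizing over $e_j\in[0,1]$ shows that
\[
\epsilon L_je_j^{3/4}-\tfrac12e_j|L_j-\lambda|\le C\epsilon L_j\min\{1,\epsilon^3|1-\lambda/L_j|^{-3}\}.
\]
The point probabilities of $S$ under $P_j'$ are $O(n^{-1/2})$. So the right side has $P_j$-mean at most $C\epsilon(\epsilon+n^{-1/2})\le Cn^{-1/2}$. Consequently,
\begin{equation}\label{eq:regret}
P_j'\phi\le\Phi(1-z)-\tfrac12P_j\{e_j|L_j-\lambda|\}+Cn^{-1/2}.
\end{equation}

Take $j_1=\lceil n\tau_0/4\rceil$ and $j_2=j_1+\lfloor\gamma nm^{-1/2}\rfloor$. Given $S$, the active fractions under $P_{j_1}$ and $P_{j_2}$ differ by $O(\gamma m^{-1/2})$. For a small fixed $\gamma$, the laws of the labels are then within $1/2$ in total variation. The thresholds of $\phi_{j_1}$ and $\phi_{j_2}$ are at least $c(n/m)^{1/2}\ge cn^{1/4}$ apart. For $S$ in the middle third between them, $\phi_{j_1}=1$ and $\phi_{j_2}=0$, so $e_{j_1}+e_{j_2}\ge1/2$. For both values of $j$, each such value of $S$ has $P_j$-probability at least $cn^{-1/2}$ and satisfies $|L_j-\lambda|\ge cm^{-1/2}$. The two subtracted terms in \eqref{eq:regret} therefore sum to at least $c/m$. This gives \eqref{eq:goal} for $j_1$ or $j_2$.
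\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed} and Theorem~\ref{thm:ext}]
The function $U^{\rm mean}$ is continuous and decreases strictly from $1$ to $0$. At the true value it is uniform, by the proof of Theorem~\ref{thm:exact}. In the regression problem at $b=\beta$, the density $\pi$ is that of Lemma~\ref{lem:shift}. It is strictly log-concave on its support, so its positive level sets are null. Hence $U^{\rm reg}(\beta)\circ\vartheta_t=\int\ind\{\pi(s)>\pi(t)\}\pi(s)\,ds$ is uniform when $t$ is drawn from $\pi$. By Lemma~\ref{lem:shift}, $U^{\rm reg}(\beta)$ is uniform.

For the asymptotic statements, take $g_i=1$ in the scalar problems and let $\Sigma=\sum_i\var(Y_i)g_ig_i^\top$. In all three problems the weight at $t=\Sigma^{-1/2}r$ is proportional to $\exp\{-a^\top r-J(r)\}$. Here $a=\Sigma^{-1/2}T$, with $T$ the estimating function at the candidate value, and
\[
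J(r)=\sum_i\Bigl|\int_0^{g_i^\top t}\Delta_i(s)\,ds\Bigr|-\log\frac{k(Z+t)}{k(Z)} .
\]
For fixed $r$, we have $|t|\to0$ and $|t|/h\to0$, so the last term is $o_P(1)$. By Lemma~\ref{lem:incr}, the sum has mean $|r|^2/2+o(1)$, and its variance is at most $|t|$ times its mean. Thus $J(r)\to|r|^2/2$ in probability. Since $J$ is convex, the convergence is locally uniform \citep{P1991}, and the tails of the weight are uniformly negligible when $a=O_P(1)$. The normalized weight is therefore within $o_P(1)$ of the $\mathcal N(-a,I)$ density, locally uniformly and in $L^1$.

This proves the expansion of $U^{\rm reg}$, and shows that the scalar pivots equal $\Phi(a)+o_P(1)$. For the mean, apply this at $\mu=\sum_iEY_i+yv_Y^{1/2}$ for each fixed $y$, and invert by monotonicity. For the quantile, apply it at points $x$ with $\delta(x)=yv^{1/2}$. There $v_x/v\to1$ by \eqref{eq:vx}, and $S(0,x)-S(0,q)=yv^{1/2}+O_P(v^{1/4})$. Hence
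\[
U(x)=\Phi\bigl(y+nv^{-1/2}\{\widehat F(q)-\tau\}\bigr)+o_P(1),
\]
and monotonicity gives Proposition~\ref{prop:fixed}.
\end{proof}

\end{document}
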